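# When Habits Persist: The Complexity of Adherence-Aware Recommendations under Time-Invariant Random Adherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grand-Clément and Pauphilet showed that optimal advice for a partially adherent decision maker can be computed by linear programming when her adherence is redrawn in every period. They left open the model in which each state receives a hidden adherence level once, independently, from a law $\mu$. For this model, we classify the problem of deciding whether some history-dependent recommendation policy improves on her baseline policy. The classification holds for every fixed rational discount factor and every $\mu$ with rational mean and variance. The problem is solvable in polynomial time if $\mu$ is a point mass, and it is undecidable for every other such law. Restricting to deterministic baselines changes exactly one case: for nondegenerate Bernoulli laws, the problem becomes PSPACE-complete. In the undecidable cases, no algorithm secures any fixed positive fraction of the optimal improvement.

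## 1 Introduction

A physician who works with a decision-support tool may trust it for one kind of patient and distrust it for another. Such habits can last, and the designer of the tool rarely knows them in advance. Before deploying the tool, the designer would like to know whether any advice will do better than current practice.

Grand-Clément and Pauphilet (2022) study partial adherence in Markov decision processes (MDPs). Their decision maker (DM) follows a recommendation with probability $\theta$ and otherwise uses her baseline policy. The resulting problem, AdaMDP, is a linear program with a stationary deterministic solution. It also solves the model in which adherence is redrawn in each period from *any* law with mean $\theta$, and the model in which an adversary fixes a level in $[\theta,1]$ for each state. Random adherence that persists over time is marked as unknown in their Table 1. We ask for which laws their tractability results extend to levels drawn once and independently across states. Our contributions are the following.

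**A classification by the variance.** Among laws with rational mean and variance, tractability extends only to point masses. For every other such law, it is undecidable whether the baseline can be improved. With deterministic baselines, the problem is in P at variance zero, PSPACE-complete at the largest variance compatible with the mean, and undecidable in between. For example, suppose that all adherence levels lie in $[0.99,1]$. A linear program suffices if they are chosen adversarially or redrawn uniformly in each period. If they are drawn uniformly once, no algorithm decides whether advice can help.

**A reduction that does not depend on the shape of the law.** We use no conjugate prior, and no parameter is shared between states. We first show that rewards depending on the hidden levels can be simulated exactly by ordinary rewards. We then store counters in posterior means, and use such rewards to compare them.

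**Limits on approximation and memory.** In the undecidable cases, no algorithm guarantees a fixed positive fraction of the optimal improvement. If the law is also finitely supported and rational, the memory that a deterministic policy needs to improve on the baseline has no computable bound. Additive approximation remains possible when the moments of the law are computable.

Section 2 reviews related work. Section 3 presents the model and the main theorem, and Section 4 gives the structure of the proof. Section 5 discusses consequences and limitations. The longer proofs are in the appendices.

## 2 Literature review

The model we study is formulated at the end of Appendix A of Grand-Clément and Pauphilet (2022). The only complexity lower bound in that paper is the APX-hardness of a cardinality-constrained variant. Faros et al. (2023) and Chen et al. (2023) give learning algorithms for unknown adherence levels, whereas we consider planning under a known prior.

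Our problem is a Bayes-adaptive MDP (Martin 1967, Duff 2002). When $\mu$ has finite support, it is also a succinctly described multiple-environment MDP (Raskin and Sankur 2014) with a prior. Bordais and Raskin (2026) give approximation algorithms for such models. Madani et al. (2003) prove undecidability for general partially observable MDPs, using a hidden state that evolves under control. Here the state is observed and the hidden parameters never change.

The closest undecidability result is that of Suilen and Pérez (2026), for robust MDPs whose hidden transition function is fixed before the run. They show that the worst-case threshold problem is undecidable when uncertainty is coupled across states, and decidable when it is a product across states. Our uncertainty is a product across states, so rectangularity gives no such protection for the average case. The closest result to our PSPACE bound is the PSPACE-completeness of the Canadian traveler problem with independent edges (Fried et al. 2013).

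We borrow three standard tools. These are register machines (Minsky 1967), the replacement of universal quantifiers by random moves (Papadimitriou 1985), and the realization of a monomial by a chain of uncertain transitions (see, e.g., Engelen et al. 2026). The last tool does not apply directly, because each adherence level acts at a single state and the adviser may leave any chain we prescribe. Proposition 4.1 removes this obstacle.

## 3 Modeling time-invariant adherence

### 3.1 Preliminaries

An *instance* consists of a finite MDP $(\mathcal S,\mathcal A,P,r,p_0,\lambda)$ and a stationary baseline policy $\pi_{\sf base}$, with rational data written in binary. We write $R(\pi)$ for the expected discounted return of a policy $\pi$. The set $\Pi_{\sf H}$ contains all policies that depend on the history of states and implemented actions.

Let $\mu$ be a law on $[0,1]$ with mean $\theta$ and variance $\sigma^2$. Then $0\le\sigma^2\le\theta(1-\theta)$, and the upper bound is attained exactly when $\mu$ is supported on $\{0,1\}$. Before the first period, levels $u_s\sim\mu$ are drawn independently for $s\in\mathcal S$. They are not revealed. After a history $h$ ending in state $s$, the DM draws her action from
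$$\pi_{\sf eff}(\pi_{\sf alg},u)(h)=u_s\,\pi_{\sf alg}(h)+(1-u_s)\,\pi_{\sf base}(s).$$

### 3.2 The improvement problem

The *gain* of a recommendation policy $\pi_{\sf alg}$ is
$$G(\pi_{\sf alg})=\mathbb E_u\big[R(\pi_{\sf eff}(\pi_{\sf alg},u))\big]-R(\pi_{\sf base}).$$
Let $G^\star$ be its supremum over $\Pi_{\sf H}$. Recommending the baseline shows that $G^\star\ge0$. The problem $\mathsf{Improve}(\mu,\lambda)$ asks whether $G^\star>0$ for a given instance with discount factor $\lambda$.

**Theorem 3.1.** *Fix a rational $\lambda\in(0,1)$ and a law $\mu$ on $[0,1]$ with rational mean and variance.*

1. *If $\sigma^2=0$, then $\mathsf{Improve}(\mu,\lambda)$ is solvable in polynomial time.*
2. *If $\sigma^2>0$, then it is undecidable.*
3. *Restricted to deterministic baselines, it is undecidable if $0<\sigma^2<\theta(1-\theta)$, and PSPACE-complete if $0<\sigma^2=\theta(1-\theta)$.*

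Statement 1 is due to Grand-Clément and Pauphilet (2022, Section 4.2). Table 1 compares the theorem with their result for redrawn levels. From now on, $\lambda$ and $\mu$ are as in the theorem and $\sigma^2>0$.

| Adherence levels | Baseline | $\sigma^2=0$ | $0<\sigma^2<\theta(1-\theta)$ | $0<\sigma^2=\theta(1-\theta)$ |
|---|---|---|---|---|
| Redrawn each period | Stationary | P | P | P |
| Drawn once | Deterministic | P | **Undecidable** | **PSPACE-complete** |
| Drawn once | Stationary | P | **Undecidable** | **Undecidable** |

*Table 1. Complexity of deciding whether the baseline can be improved. Bold entries are proved here.*

### 3.3 An example

Let $\lambda=\theta=1/2$. In the initial State 1, the baseline stops with reward 0, and the alternative action costs $3/10$ and leads to State 2. In State 2, the baseline waits with reward 0, and the alternative earns 1 and stops.

Recommending both alternatives gives State 2 the value $2u_2/(1+u_2)$. AdaMDP therefore makes these recommendations and predicts a gain of $\frac12(\frac13-\frac3{10})=\frac1{60}$. If the levels are Bernoulli and drawn once, the gain is $\frac12(\frac14-\frac3{10})=-\frac1{40}$. Thus AdaMDP can misjudge the sign of the gain. Theorem 3.1 shows that no computable correction always tells whether a positive gain exists.

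## 4 Analyzing time-invariant adherence

### 4.1 The optimality equation

A *record* $b$ is a finite list of triples $(s,a,a')$, each meaning that $a$ was recommended in state $s$ and $a'$ was implemented. Such a triple has likelihood
$$u_s\mathbf 1\{a'=a\}+(1-u_s)\pi_{\sf base}(a'\mid s).$$
We consider only records of positive expected likelihood. The posterior law of $u$ is a product measure, and we write $q=q(b)$ for its mean. For every multilinear polynomial $f$, we have $\mathbb E[f(u)\mid b]=f(q(b))$. In particular, $f(q(b))$ is a martingale under every policy.

The optimal value $V(s,b)$ depends on $b$ only through the posterior. It is the unique bounded solution of
$$
\begin{aligned}
V(s,b)&=\max_a\sum_{a'}\big[q_s\mathbf 1\{a'=a\}+(1-q_s)\pi_{\sf base}(a'\mid s)\big]\,Q\big(s,a',b\cdot(s,a,a')\big),\\
Q(s,a,b)&=r_{sa}+\lambda\sum_{s'}P_{sas'}V(s',b).
\end{aligned}\tag{4.1}
$$
Here $r_{sa}$ is the expected reward and the dot appends a triple. Some deterministic policy is optimal. These are standard facts for discounted MDPs with countably many states, finitely many actions and bounded rewards (Puterman 1994, Section 6.2). A deterministic policy can recompute its past recommendations, so it belongs to $\Pi_{\sf H}$.

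### 4.2 Rewards that depend on the hidden levels

A *metered MDP* has the adherence mechanism of Section 3.1, with finitely many *nodes* and *moves* in place of states and actions, and a rational discount factor $\eta>0$. A move is a *baseline move* if the baseline plays it with positive probability. We require the following.

- **(M1)** Each node is either *plain* or one of $n\ge1$ *meters*. The initial node $v_0$ is plain. Each meter $j$ has a monomial $g_j$. Either $g_j=u_j$, and $j$ is called *simple*, or $g_j=u_ju_k$ for a simple meter $k$.
- **(M2)** Implementing a move $a$ pays $f_a(u)$, where $f_a$ is a constant plus a linear combination of the $g_j$, with rational coefficients. Payments are not observed.
- **(M3)** Each plain node has one baseline move. It pays 0 and leads to a plain node $\dagger$, which has no other move. The baseline moves of a meter lead to plain nodes, and each meter has a non-baseline move.

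The value $W(v,b)$ satisfies (4.1) with $\eta$ in place of $\lambda$ and $f_a(q(b))$ in place of $r_{sa}$. Let $W^\star=W(v_0,\emptyset)$. By (M3), $W^\star\ge0$.

**Proposition 4.1.** *Let $\varepsilon=\lambda\sigma^2/(16n)$. From a metered MDP with $n$ meters and $\eta\le\theta\varepsilon^3$, one can construct in polynomial time an instance with discount factor $\lambda$ such that $G^\star=\kappa W^\star$ for some $\kappa>0$. Its baseline is deterministic if that of the metered MDP is.*

We realize $g_j$ by sending the process to $j$, with small probability, through an auxiliary state where the DM overrides a recommendation. That override lowers the posterior mean at the auxiliary state by at least $\sigma^2$. This makes further ordinary play unprofitable, so the adviser traverses the monomial and stops. The proof is in Appendix A.

### 4.3 Counters and quantifiers

**Proposition 4.2.** *From a two-register machine, one can compute a metered MDP with $\eta\le\theta\varepsilon^3$ such that $W^\star>0$ if and only if the machine halts from empty registers. The baseline is deterministic unless $\mu$ is supported on $\{0,1\}$.*

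In this construction, the posterior mean $p(i)$ of a meter after $i$ passages is strictly monotone in $i$. Products of independent meters give payments with expectation $-(p(i)-p(i'))^2$, which vanishes exactly when $i=i'$. We use these payments to check a simulated computation. The proof is in Appendix B.

**Proposition 4.3.** *If $\mu$ has support $\{0,1\}$, then $\mathsf{Improve}(\mu,\lambda)$ restricted to deterministic baselines is PSPACE-complete.*

In this case one observation reveals a level, so a posterior can store a bit but cannot count. The proof is in Appendix C.

*Proof of Theorem 3.1.* The halting problem reduces to halting of two-register machines from empty registers (Minsky 1967). Propositions 4.1 and 4.2 therefore give Statement 2 and the first half of Statement 3. Proposition 4.3 gives the second half. ∎

## 5 Extensions and discussion

### 5.1 Multiplicative approximation

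One might hope to find good advice without deciding whether its gain is positive. This already fails in the first period.

**Corollary 5.1.** *Consider any undecidable case of Theorem 3.1, and let $\delta>0$. No algorithm outputs, for every instance with a single initial state, a rational distribution for the first recommendation that extends to a policy with gain at least $\delta G^\star$.*

*Proof.* Suppose that such an algorithm exists, and fix an integer $N>1/\delta$. For a program $e$ and $i\le N$, Propositions 4.1 and 4.2 give an instance whose optimal gain $G_i$ is positive if and only if $e$ outputs $i$. By Appendix A, its initial state is never revisited and offers only the baseline action *stop* and an action *enter*.

Merge the initial states of these $N$ instances. The resulting instance has optimal gain $\max_iG_i$. A policy that first recommends the $i$-th *enter* with probability $x_i$ has gain at most $\sum_ix_iG_i$.

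By Kleene's recursion theorem, some program $e$ builds its own merged instance, runs the algorithm on it, and outputs an index $i$ minimizing $x_i$. Then only $G_i$ is positive, and the gain is at most $G^\star/N<\delta G^\star$. ∎

### 5.2 Memory

AdaMDP has an optimal policy without memory. We say that a deterministic policy has *memory $m$* if it is implemented by an automaton with $m$ states that reads the states and implemented actions.

**Corollary 5.2.** *Consider any undecidable case of Theorem 3.1 in which $\mu$ has finite support, with rational atoms and weights. Every instance with $G^\star>0$ has a deterministic finite-memory policy with positive gain. No computable function of the instance bounds the memory required.*

*Proof.* Follow an optimal deterministic policy for $T$ periods and then a fixed stationary deterministic one. For large $T$, the gain is positive. Next, the gain of a finite-memory policy is a computable rational number, since it is an average over finitely many finite Markov chains. A computable memory bound would thus decide $\mathsf{Improve}(\mu,\lambda)$ by enumeration. ∎

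### 5.3 Limitations

Our undecidability results do not extend to additive error. The optimal $T$-period return is the maximum of finitely many polynomials in the moments of $\mu$. It is within $\lambda^T\max|r|/(1-\lambda)$ of the optimal return. If the moments form a computable sequence, $G^\star$ can therefore be approximated to any precision. The positive instances are then recursively enumerable, so the undecidable cases are exactly as hard as the halting problem. The gains in our instances are very small, and we make no claim about typical applications.

Grand-Clément and Pauphilet also mention a model with a single random level common to all states. Our proof relies on independence across states, and we do not classify that model.

## Appendix A: Proof of Proposition 4.1

After scaling all payments by a positive constant, we may assume that their coefficients lie in $[-1,1]$. Set
$$\rho=\theta\varepsilon^3/4,\qquad c=(1-\theta)\varepsilon\rho^2,\qquad \Phi=\varepsilon+2c\sum_jg_j .$$
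Note that $0<c\le\varepsilon/2$ and $2\varepsilon<\theta$.

**Step 1: the instance.** We describe an action by its reward and its *weights* $\lambda P_{sas'}$. Any remaining probability goes to an absorbing state with reward 0. The action *stop* has reward 0 and no weights.

The other states are the nodes, an initial state $s_0$, a *gate* $H_j$ for each meter $j$, and an *exit* $E_a$ for each baseline move $a$ of each node. For $\zeta>0$ and $f=f_0+\sum_jf_jg_j$, the *offer* $\mathrm{Off}(\zeta,f)$ has reward
$$\zeta\Big(\varepsilon+cf_0-\theta\sum_j(2+f_j)\Big)$$
and weight $\zeta(2+f_j)$ on each $H_j$. The actions are as follows.

- Each move $a$ of a node $v$ keeps its baseline probability and has weight $\eta P_{vav'}$ on each node $v'$. A baseline move also has weight $\varepsilon$ on $E_a$, and reward 0. A non-baseline move also carries $\mathrm{Off}(\theta\varepsilon^2,f_a)$.
- Each meter $j$ has an extra non-baseline action *read*. If $j$ is simple, it has reward $\rho$ and no weights. If $g_j=u_ju_k$, it has reward 0 and weight $\rho$ on $k$.
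- At $E_a$, the baseline is *stop*. The alternative carries $\mathrm{Off}(\varepsilon,f_a)$.
- At $H_j$, the baseline has reward 0 and leads to $j$, with weight $\varepsilon\rho$ if $j$ is simple and $\varepsilon$ otherwise. The alternative *take* has reward 1 and no weights.
- At $s_0$, the baseline is *stop*. The alternative *enter* has weight $\varepsilon$ on $v_0$ and reward $-\theta\varepsilon^3\Phi(\theta,\dots,\theta)/(1-\eta)$.

To obtain a common action set, duplicate a non-baseline action at each state that has one. The other states have a single action. Duplicating it can reveal only a level that affects neither rewards nor transitions.

Every action has total weight at most $\lambda/2$ and reward in $[-1,1]$, and every baseline action has reward 0. Hence the instance is well defined, $R(\pi_{\sf base})=0$, and $0\le V\le2$. It follows that, for every record,
$$V(H_j,b)\le q_{H_j}(b)+2\varepsilon.\tag{A.1}$$

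**Step 2: values after an override at a gate.** Call a record *closed* if it contains exactly one triple at a gate, and that triple is an overridden *take*. This gate has posterior mean
$$\frac{\mathbb E[u(1-u)]}{1-\theta}=\theta-\frac{\sigma^2}{1-\theta}\le\theta-\sigma^2,$$
and the other gates have mean $\theta$. Appending triples at states other than gates keeps a record closed.

Let $b$ be closed. By (A.1) and $1\le2+f_j\le3$, the reward of an offer plus its weighted continuation values is
$$\zeta\Big(\varepsilon+cf_0+\sum_j(2+f_j)\big(V(H_j,b)-\theta\big)\Big)\le\zeta(2\varepsilon+6n\varepsilon-\sigma^2)\le-\zeta\sigma^2/2 .$$
Thus every exit has value 0, and every non-baseline move has $Q\le-\theta\varepsilon^2\sigma^2/2+2\eta\le0$.

The supremum of $V(\dagger,\cdot)$ over closed records is at most $\eta$ times itself, so it is 0. By (M3), every plain node then has value 0, and every baseline move has $Q=0$. It is therefore optimal to recommend *read* at each meter, and
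$$V(j,b)=\begin{cases}\rho\,g_j(q)&\text{if } j \text{ is simple},\\ \rho^2g_j(q)&\text{otherwise}.\end{cases}\tag{A.2}$$

**Step 3: values before any gate is visited.** Let $b$ contain no triple at a gate. At $H_j$, recommending the baseline is worth at most $2\varepsilon<\theta$. Recommending *take* is worth $\theta+(1-\theta)\varepsilon\rho^2g_j(q)$ by (A.2). Hence $V(H_j,b)=\theta+cg_j(q)$, and $\mathrm{Off}(\zeta,f)$ is worth exactly
$$\zeta\,(\Phi+cf)(q)\ \ge\ \zeta(\varepsilon-c)\ \ge\ \zeta\varepsilon/2 .$$

Call $b$ *open* if it also contains no triple at an exit. Then $V(E_a,b)=\theta\varepsilon(\Phi+cf_a)(q)$. For open $b$, baseline and non-baseline moves thus satisfy the same formula:
$$Q(v,a,b)=\theta\varepsilon^2(\Phi+cf_a)(q)+\eta\sum_{v'}P_{vav'}V(v',b)\ \ge\ 2\rho.\tag{A.3}$$
The action *read* always has $Q\le2\rho$. Recommending it gives the same adherence probability and the same posteriors as recommending a non-baseline move, which exists by (M3). We may therefore omit *read* from the maximum in (4.1) at open records.

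**Step 4: conclusion.** On nodes and open records, $V$ solves the optimality equation of the metered MDP with payments $\theta\varepsilon^2(\Phi+cf_a)$. Since $\Phi(q(b))$ is a martingale, so does
$$\theta\varepsilon^2\Big(\frac{\Phi(q(b))}{1-\eta}+c\,W(v,b)\Big).$$
That equation is the fixed-point equation of an $\eta$-contraction on bounded functions, so the two solutions agree. The reward of *enter* cancels the term in $\Phi$, and *enter* is followed with probability $\theta$. Hence $G^\star=\theta^2\varepsilon^3c\,W^\star$. All constants are rationals of polynomial bit length. ∎

## Appendix B: Proof of Proposition 4.2

**Step 1: programs with equality assertions.** A two-register machine has three kinds of instructions: add one to a register, halt, and branch on whether a register is zero, subtracting one if it is not.

Add an auxiliary register $Z_0$, initially zero, and allow all registers to become negative. Replace each branch on a register $Z$ by a nondeterministic choice between asserting $Z=0$ and executing the following block:

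1. One or more times, subtract one from $Z$ and add one to $Z_0$. Then assert $Z=0$.
2. One or more times, add one to $Z$ and subtract one from $Z_0$. Then assert $Z_0=0$.
3. Subtract one from $Z$.

Starting from $Z_0=0$, the block can be completed with true assertions if and only if $Z\ge1$. Its net effect is then to subtract one from $Z$.

Write each register as the difference of two counters that only increase. Using a spare counter and trivial assertions, we obtain a nondeterministic program with one initial instruction, in which every instruction increments one counter and then asserts that two counters are equal. The machine halts if and only if some run reaches a final instruction with all assertions true.

**Step 2: counters as numbers of visits.** We build a directed graph with one vertex per counter, two further vertices $C$ and $D$, and vertices $I_\tau,O_\tau,K_\tau,K'_\tau$ for each instruction $\tau$. Let $x(\tau)$ be the counter incremented by $\tau$. For all instructions $\tau,\tau'$, the graph has edges
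$$I_\tau\to x(\tau)\to C\to O_{\tau'}\to K_{\tau'}\to K'_{\tau'}.$$
It also has an edge $K'_\tau\to I_{\tau'}$ if $\tau'$ may follow $\tau$, an edge $K'_\tau\to D$ if $\tau$ is final, and a loop at $D$. Walks start at $I_\tau$ for the initial instruction $\tau$.

Write $\#y$ for the number of visits to $y$ so far. The vertices $K_\tau$ and $K'_\tau$ are *checks*. Each has a label $(y,z)$ and *passes* if $\#y=\#z$ when it is visited. The label of $K_\tau$ is $(I_\tau,O_\tau)$, and the label of $K'_\tau$ is the pair of counters compared by $\tau$.

Before reaching $D$, a walk consists of rounds of six vertices. Suppose that $\#I_\tau=\#O_\tau$ for all $\tau$ before a round that visits $I_\tau$ and $O_{\tau'}$. Then $K_{\tau'}$ passes exactly when $\tau'=\tau$, and in that case the equalities are restored. By induction, we obtain:

**(W1)** The machine halts if and only if some walk reaches $D$ with all checks passed.

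Each round visits every vertex at most once, and visits $C$ before its checks. This gives:

**(W2)** On every walk, $\#y\le\#C$ and $\#z\le\#C$ at every check with label $(y,z)$.

**Step 3: the meters.** Each meter $j$ has a move *on*, leading to a plain successor, and its other moves lead to $\dagger$. One recommendation is designated *correct*, and the others are *wrong*. Let $Y$ be the probability of *on*, given $u_j$, under the correct recommendation. Since $\sigma^2>0$, exactly one of the following cases holds.

- *Case 1: the support of $\mu$ has two positive points.* The baseline is a move *off*, which pays $-g_j$. The move *on* is correct and pays $g_j/u_j-g_j$. Here $Y=u_j$.
- *Case 2: the support is $\{0,x\}$ with $0<x<1$.* The baseline is *on*, which pays $-g_j$. A move *off* is correct and pays $g_j/u_j-g_j$. Here $Y=1-u_j$.
- *Case 3: the support is $\{0,1\}$.* The baseline is uniform on two moves, *on* and *off*, and there is a third move *quit*. The move *on* is correct and pays 0. The other two pay $-g_j$. Here $Y=(1+u_j)/2$.

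The expression $g_j/u_j$ denotes $1$ or the monomial of a simple meter, so (M2) holds. In each case, a direct computation gives the following, where Case 3 uses $u_j(1-u_j)=0$.

**(W3)** Given $u$, the correct recommendation at $j$ has expected payment 0, and a wrong one has expected payment $-g_j$.

Let $p(i)=\mathbb E[u_jY^i]/\mathbb E[Y^i]$. This is the posterior mean after $i$ correct recommendations that all result in *on*. We claim that $p$ is strictly increasing in Cases 1 and 3, that it is strictly decreasing in Case 2, and that for some rational $\alpha\in(0,1)$ depending only on $\mu$,
$$|p(i+1)-p(i)|\ge\alpha^{i+1}\qquad(i\ge0).\tag{B.1}$$

Let $M_i=\mathbb E[Y^i]$, and let $Y'$ be an independent copy of $Y$. In all three cases, the support of $Y$ has two positive points. So for some rational $\beta\in(0,1)$, the event that $Y$, $Y'$ and $|Y-Y'|$ are all at least $\beta$ has probability at least $\beta$. Then
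$$\frac{M_{i+2}}{M_{i+1}}-\frac{M_{i+1}}{M_i}=\frac{\mathbb E\big[(YY')^i(Y-Y')^2\big]}{2M_iM_{i+1}}\ge\frac{\beta^{2i+3}}2 .$$
The ratio $M_{i+1}/M_i$ is the posterior mean of $Y$, and $u_j$ is affine in $Y$ with slope $1$, $-1$ or $2$, respectively. The claim follows with $\alpha=\beta^3/2$.

**Step 4: the metered MDP.** For each ordered pair $(y,z)$ of vertices, including $y=z$, create two new meters. One is a simple meter $k$ assigned to $z$. The other is a meter $j$ assigned to $y$, with $g_j=u_ju_k$. Write $g_{yz}$ for this product.

Replace each vertex by a chain that alternates plain nodes with the meters assigned to it, beginning and ending with a plain node. Inside a chain, each plain node has a non-baseline move to the next meter, which pays 0. The initial node is the first node of the starting vertex.

Each edge becomes a non-baseline move from the last node of its tail to the first node of its head. It pays 0 unless its tail is a check with label $(y,z)$, in which case it pays
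$$2g_{yz}-g_{yy}-g_{zz}.$$
The last node of $D$ has a further non-baseline move *claim*, which leads to $\dagger$ and pays $\pm(g_{DD}-g_{CC})$. The sign is positive if $p$ increases and negative otherwise. Finally, set
$$\eta=\min\{\theta\varepsilon^3,\ \theta^2/3,\ \alpha^2\}.$$
Conditions (M1)–(M3) hold, and the baseline is deterministic in Cases 1 and 2.

**Step 5: wrong recommendations do not help.** Fix a deterministic policy. After each recommendation, at most one outcome avoids $\dagger$. The policy therefore determines a single route, finite or infinite, which traces a walk in the graph.

Let $\omega_t$ be $\eta^t$ times the probability of reaching the node at time $t$ of the route. If that node is plain, we include in this probability the event that the recommended move is implemented. Then
$$\omega_{t'}\le\eta^{\,t'-t}\omega_t\qquad(t'\ge t).\tag{B.2}$$
Let $q^t$ be the posterior means of the meters on arrival at time $t$. By (W3), the return is the sum of $\omega_tf(q^t)$ over the check and *claim* payments $f$ on the route, minus the sum of $\omega_tg_j(q^t)$ over its wrong recommendations.

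Define the *ideal return* by dropping the second sum and replacing each $g_{yz}(q^t)$ in the first by $p(\#y)p(\#z)$. It equals
$$J=-\sum_{\text{checks}}\omega_t\big(p(\#y)-p(\#z)\big)^2\ \pm\ \omega_T\big(p(\#D)^2-p(\#C)^2\big),\tag{B.3}$$
where the last term is present only if the route ends with *claim*, at time $T$. Without wrong recommendations, the return equals $J$. We show that it never exceeds $J$.

Fix a pair $(y,z)$. The actual and ideal values of $g_{yz}$ agree until the first wrong recommendation at one of its two meters. Suppose that this occurs at time $t$, and put $\gamma=g_{yz}(q^t)$. The recommendation costs at least $\omega_t\gamma$, whichever of the two meters is concerned. Afterwards, the actual and ideal values differ by at most $\gamma/\theta^2$:

- In Case 1, the route ends.
- In Case 2, both values stay in $[0,\gamma]$, because $p$ decreases and a wrong recommendation leaves the posterior unchanged.
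- In Case 3, both values lie in $[0,1]$, and $\gamma\ge p(0)^2=\theta^2$.

The coefficient of $g_{yz}$ in any payment has absolute value at most 2. By (B.2), the total effect of this discrepancy is at most
$$\frac{2\gamma}{\theta^2}\cdot\frac{\eta}{1-\eta}\,\omega_t\le\omega_t\gamma .$$
Different pairs have different meters, so they are charged to different wrong recommendations. Summing over pairs shows that the return is at most $J$.

**Step 6: conclusion.** By strict monotonicity of $p$, the last term of (B.3) is positive exactly when $\omega_T>0$ and $\#D>\#C$.

Suppose that the machine halts. Follow a walk given by (W1) with correct recommendations, loop at $D$ until $\#D=\#C+1$, and recommend *claim*. This finite route has positive probability, since all moments of $\mu$ and of $Y$ are positive. Every check term vanishes, so $W^\star>0$.

Suppose that the machine does not halt, and consider any deterministic policy. If the last term of (B.3) is absent or nonpositive, then $J\le0$. Otherwise, let $L$ be the final value of $\#C$, so that $\#D>L$. By (W1), some check fails, with its payment at a time $t$ before $D$ is reached. By (W2), (B.1) and monotonicity, its term is at most $-\omega_t\alpha^{2L}$. Since $T-t\ge\#D>L$, the last term is at most
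$$\omega_T\le\eta^L\omega_t\le\alpha^{2L}\omega_t .$$
Again $J\le0$. Hence $W^\star=0$. ∎

## Appendix C: Proof of Proposition 4.3

**Step 1: hardness.** Consider a quantified Boolean formula with variables $x_1,\dots,x_L$, quantified in this order, and a conjunction of $M$ nonempty clauses. Deciding its truth is PSPACE-complete.

Create plain nodes $v_1,\dots,v_{L+1}$, a plain node for each clause, and a simple meter for each literal. The initial node is $v_1$. Every node has one baseline move, which pays 0 and leads to $\dagger$. The non-baseline moves are as follows, and they pay 0 unless stated otherwise.

- If $x_i$ is existential, $v_i$ has one move to each of its two literals. If $x_i$ is universal, $v_i$ has a single move to a uniformly random one of them.
- Each literal of $x_i$ has a move to $v_{i+1}$.
- The node $v_{L+1}$ has a move to a uniformly random clause.
- Each clause has, for each of its literals $\ell$, a move to $\dagger$ that pays $u_\ell-\theta$.

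Let $\eta=\theta\varepsilon^3$ and $w=\eta^{2L+1}\theta^{2L+2}(1-\theta)$. The moves out of $v_1$, other than the baseline move, pay $-(1-2^{-L}/M)\,w/\theta$.

A final payment occurs at time $2L+1$ and requires adherence at $2L+2$ distinct nodes. Its posterior expectation is $1-\theta$ if $\ell$ was visited and 0 otherwise. If the formula is true, a winning strategy therefore collects final payments worth $w$. If it is false, every deterministic strategy meets a false clause with probability at least $2^{-L}/M$ over the random moves, and so collects at most $(1-2^{-L}/M)w$.

Recommending a non-baseline move at $v_1$ costs exactly the latter amount in expectation. Thus $W^\star>0$ if and only if the formula is true. Proposition 4.1 completes the polynomial-time reduction.

**Step 2: membership.** With a deterministic baseline, recommending a non-baseline action at $s$ reveals $u_s\in\{0,1\}$, and recommending the baseline reveals nothing. The posterior is thus described by $b\in\{0,1,?\}^{\mathcal S}$.

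For fixed $b$, the vector $V(\cdot,b)$ is the optimal value of a finite discounted MDP on $\mathcal S$. In that MDP, a non-baseline recommendation $a$ at a state with $b_s={?}$ ends the process with payoff
$$\theta\,Q(s,a,b[s\leftarrow1])+(1-\theta)\,Q(s,\pi_{\sf base}(s),b[s\leftarrow0]).$$
So $V(s,b)$ is a maximum, over at most $|\mathcal A|^{|\mathcal S|}$ stationary deterministic policies, of affine functions of the values $V(s',b')$ in which $b'$ has one more known entry. The coefficients are computable in polynomial time from $b$ and the policy.

Unroll this recursion over its $|\mathcal S|+1$ levels, using balanced binary trees for sums and maxima. This expresses $G^\star$ as a circuit of polynomial depth with gates $+$, $\times$ and $\max$, whose wiring and constants are computable in polynomial space. Written as unreduced fractions, all its values have at most exponentially many bits.

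Addition, multiplication and comparison of $k$-bit integers have logspace-uniform Boolean circuits of depth polylogarithmic in $k$. Hence the predicate $G^\star>0$ has a Boolean circuit of polynomial depth whose wiring is computable in polynomial space. Depth-first evaluation of such a circuit uses polynomial space (Borodin 1977). ∎
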